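# The simplex structure of Perron eigenvectors: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main result of Weber's report *Clustering by using a simplex structure* concerns nearly uncoupled Markov chains with pure states. It asserts that the dominant eigenvector data lie within $O(\epsilon^2)$ of a simplex spanned by representative states. This statement cannot be proved at its printed strength, because it is false. We give a reversible chain with nine states whose error exceeds $\epsilon/5$ for every choice of representatives and convex factors. In its place we prove the bound $8\theta\delta$, where $\delta$ is the largest probability of leaving a cluster and $\theta$ measures the fast part of the dynamics. The proof consists of one matrix identity and a dimension count. It gives the order $\epsilon^2$ whenever the perturbation estimate used in the original proof is true. We also determine exactly which chains satisfy the second order statement.

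**Keywords:** Perron cluster analysis, nearly uncoupled Markov chains, pure states, invariant subspaces

**MSC:** 62H30, 65F15, 60J10

## 1 Introduction - How close are the data to a simplex?

**Perron cluster analysis.** Consider stochastic $(n,n)$-matrices

$$T=T_0+\epsilon T_1+O(\epsilon^2),\qquad \epsilon\downarrow0. \tag{1}$$

Here $T_0$ is block diagonal with index sets $C_1,\dots,C_s$, and $1$ is a simple eigenvalue of each block. The $s$ eigenvalues of $T$ near $1$ form the *Perron cluster*. For reversible $T$, collect the corresponding normalized eigenvectors in an $(n,s)$-matrix $X$. Its rows $X(k,:)$ are the data to be clustered. If they lie in a simplex spanned by $s$ of them, their barycentric coordinates are a fuzzy clustering.

**The second order claim.** A state is *pure* for $C_i$ if its next step lies in $C_i$ with probability one. Weber's main result [9, Lemma 2.2 and equation (13)] is the following.

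**Claim W.** *Let the matrices (1) be reversible and have a pure state for each $C_i$. Then there are states $\pi_1,\dots,\pi_s$ and a stochastic $(n,s)$-matrix $\beta$ such that, for all $k$ and all $l\le s$,*

$$\Big(T(k,:)-\sum_{i=1}^s\beta(k,i)\,T(\pi_i,:)\Big)X(:,l)=O(\epsilon^2). \tag{2}$$

The proof in [9] rests on an estimate from [2], according to which the eigenvectors are constant on the blocks up to $O(\epsilon^2)$. Kube and Deuflhard [6] later reported that the proof of this estimate is incorrect. That alone does not decide Claim W, since the data could vary at first order and still remain inside a simplex.

**What can be proved.** Claim W fails for $s=3$ (Example 2.7). What we prove instead is Theorem 2.2. It keeps Weber's representatives and convex factors, and it bounds the error for a single matrix, with no limit $\epsilon\to0$. Its proof needs no eigenvector expansion, no reversibility and no cited estimate. For the family (1) it gives $O(\epsilon)$, which is the best general order. Theorem 2.4 then gives a necessary and sufficient condition for $O(\epsilon^2)$.

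**Earlier work.** The choice of transition probabilities as convex factors, and the cancellation it produces, are Weber's [9]. The order $O(\epsilon)$ alone is not new. For reversible chains it follows, under regularity assumptions, from the eigenvector expansion of Deuflhard, Huisinga, Fischer and Schütte [1]. The reduced resolvent and the first order expansion of a spectral projection are classical [5].

Gaveau and Schulman [4] derive an approximate simplex, with probabilities as barycentric coordinates, under a separation hypothesis. Röblitz and Weber [8] treat nonreversible chains with transition states. Duan, Ke and Wang [3] treat chains of rank $s$ with anchor states. Macieszczak et al. [7] measure the quality of a simplex by the distance of its barycentric coordinates from probability vectors, as we do in section 2.1.3. We know of no earlier source for the bound of Theorem 2.2, the criterion of Theorem 2.4, or a counterexample to Claim W itself.

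**Outline.** The short proof is in section 2.1.2, and the criterion is in section 2.1.3. Section 2.2 covers the bipartite simplex result of [9], which is correct. Section 2.3 contains the counterexample and can be read on its own. Section 3 returns to the cluster algorithm.

## 2 Simplex structures of transition and adjacency matrices

We write $\|\cdot\|$ for the maximum norm of a vector and the maximal absolute row sum of a matrix. Every stochastic matrix, square or not, has norm $1$.

Let $E$ be the $(n,s)$-matrix whose columns are the characteristic vectors of a decomposition $C_1,\dots,C_s$ of the states. For given states $\pi_1,\dots,\pi_s$, let $\Pi$ be the $(s,n)$-matrix with $(\Pi x)(i)=x(\pi_i)$. Both $E$ and $\Pi$ are stochastic.

### 2.1 Transition matrices

#### 2.1.1 The Perron space

**Two parameters.** Let $T$ be stochastic. Let $P$ be a real projection of rank $s$ that commutes with $T$, such that $I-T$ is invertible on $\ker P$. In the application, $P$ is the spectral projection of the Perron cluster. Its range $V$ is then the space spanned by the columns of $X$.

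Define $Z$ to be $0$ on $V$ and $(I-T)^{-1}$ on $\ker P$. Thus

$$I-P=Z(I-T). \tag{3}$$

In particular, $V$ contains the constant vector $\mathbb 1$. Put

$$\delta=\tfrac12\|(I-T)E\|=\max_i\max_{k\in C_i}\sum_{m\notin C_i}T(k,m),\qquad \theta=\|TZ\|.$$

So $\delta$ is the largest probability of leaving a block in one step.

To interpret $\theta$, suppose that $T$ is reversible and that all stationary probabilities are at least $d>0$. Then $TZ$ is self-adjoint for the weighted inner product, whose norm lies between $\sqrt d\,\|\cdot\|$ and $\|\cdot\|$. Hence

$$\theta\le d^{-1/2}\max_{l>s}\frac{|\lambda_l|}{1-\lambda_l},$$

where $\lambda_{s+1},\dots,\lambda_n$ are the eigenvalues outside the Perron cluster.

We state estimates such as (2) uniformly for all unit vectors of $V$. This includes the normalized eigenvectors. If $d$ stays bounded below, it is equivalent to the estimate for a weighted orthonormal basis of eigenvectors.

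**Perturbation.** This paragraph is needed only for the family (1). Fix a circle around $1$ with all other eigenvalues of $T_0$ outside it. On this circle, $(\zeta I-T)^{-1}=(\zeta I-T_0)^{-1}+O(\epsilon)$ uniformly. The spectral projection is the Cauchy integral of this resolvent, so $P=P_0+O(\epsilon)$. The subscript $0$ always refers to $T_0$.

Moreover, $(I-T+P)Z=I-P$, and $I-T_0+P_0$ is invertible. Together with $T_0E=E$, this gives

$$Z=Z_0+O(\epsilon),\qquad \theta=\theta_0+O(\epsilon),\qquad \delta=O(\epsilon). \tag{4}$$

Applying (3) to $E$, we obtain

$$PE=E+\epsilon H+O(\epsilon^2),\qquad H:=Z_0T_1E. \tag{5}$$

#### 2.1.2 Simplex structure from pure states

The stochastic matrix $\alpha=TE$ holds the probabilities of moving from each state into each block.

**Definition 2.1 (after [9])** *$T$ is a* ps-transition matrix *with pure states $\pi_1,\dots,\pi_s$ if $\Pi\alpha=I$.*

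**Theorem 2.2** *For every ps-transition matrix and every $x\in V$,*

$$\|x-\alpha\Pi x\|\le 8\theta\delta\,\|x\|\qquad\text{and}\qquad\|(T-\alpha\Pi T)x\|\le8\theta\delta\,\|x\|. \tag{6}$$

The first inequality places each data point near the simplex of the pure states. The second bounds the left side of (2) for $\beta=\alpha$.

**Proof:** The matrix $W=I-\alpha\Pi$ satisfies $W\alpha=0$ and $\|W\|\le2$. For the first inequality we may therefore assume $\theta\delta\le1/4$. By (3),

$$N:=(I-P)\alpha=TZ\,(I-T)E,\qquad\text{so}\qquad \|N\|\le2\theta\delta\le\tfrac12 .$$

For $c\in\mathbb R^s$, the vector $x=P\alpha c=\alpha c-Nc$ lies in $V$, and

$$\|x\|\ge\|\Pi x\|=\|c-\Pi Nc\|\ge\tfrac12\|c\|.$$

Thus $c\mapsto x$ is injective. Since $\dim V=s$, every $x\in V$ has this form. Consequently

$$\|Wx\|=\|WNc\|\le2\cdot2\theta\delta\cdot2\|x\|.$$

The second inequality follows by applying the first to $Tx\in V$, as $\|Tx\|\le\|x\|$. □

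**Orders in $\epsilon$.** The bound is a product, so it is of second order if $\delta$ is, or if both factors are of first order. For comparison, the estimate that [9, equation (11)] takes from [2] reads

$$\operatorname{dist}(x,\operatorname{range}E)=O(\epsilon^2)\,\|x\|\qquad\text{for }x\in V. \tag{7}$$

**Corollary 2.3** *Let (1) be a family of ps-transition matrices. Then $\theta\delta=O(\epsilon)$. In each of the following cases $\theta\delta=O(\epsilon^2)$, so that (2) holds with the pure states and $\beta=\alpha$:*

*(a) each block of $T_0$ has identical rows;*

*(b) the estimate (7) is true for the family.*

**Proof:** The first statement follows from (4). In case (a) we have $T_0=P_0$. Hence $T_0Z_0=0$ and $\theta=O(\epsilon)$.

In case (b) we show that $\delta=O(\epsilon^2)$. Once $\delta<1$, purity forces $\pi_i\in C_i$, that is, $\Pi E=I$. For bounded $x\in V$, (7) then gives $x=E\Pi x+O(\epsilon^2)$, and likewise for $Tx$. Up to errors $O(\epsilon^2)$, therefore,

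$$TE\,\Pi x= Tx= E\Pi Tx= E(\Pi TE)\Pi x=E\,\Pi x .$$

Let $x$ run through the columns of $PE$. Since $\Pi PE=I+O(\epsilon)$ by (5), we get $(T-I)E=O(\epsilon^2)$. □

So Theorem 2.2 covers every family satisfying the premise (7) of the original proof. These families have no first order coupling between the blocks. Case (a) does allow such coupling.

#### 2.1.3 The first order term and the choice of representatives

Claim W permits any representatives and any convex factors. For $\pi=(\pi_1,\dots,\pi_s)$, the smallest attainable error is

$$e(\pi)=\min_{\beta\text{ stochastic}}\ \max_{x\in V,\ \|x\|\le1}\|(T-\beta\Pi T)x\| .$$

We compute it to first order, without assuming pure states. Write $t_+=\max(t,0)$.

**Theorem 2.4** *Consider any family (1). If some block contains no representative, then $e(\pi)\ge1-O(\epsilon)$. Otherwise, number the representatives so that $\pi_i\in C_i$. Then*

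$$e(\pi)=2\epsilon\,\max_i\max_{k\in C_i}\sum_{j\ne i}\big(H(\pi_i,j)-H(k,j)\big)_+\;+\;O(\epsilon^2). \tag{8}$$

*Hence $\min_\pi e(\pi)=O(\epsilon^2)$ if and only if each block $C_i$ has a state at which all columns $H(:,j)$, $j\ne i$, attain their minimum over $C_i$.*

**Proof:** Suppose that $C_j$ contains no representative, and take $x=PE(:,j)$. By (5), both $x$ and $Tx$ equal $E(:,j)+O(\epsilon)$. Thus $\Pi Tx=O(\epsilon)$, which proves the first statement.

Now let $\Pi E=I$. By (5), the columns of

$$\chi=PE\,(\Pi PE)^{-1}=E+\epsilon(H-E\Pi H)+O(\epsilon^2) \tag{9}$$

are a basis of $V$ with $\Pi\chi=I$. Hence $x=\chi\Pi x$ for all $x\in V$. Taking $x=\mathbb 1$ shows that the rows of $\chi$ sum to $1$.

For $x\in V$ put $c=\Pi Tx$. Then $(T-\beta\Pi T)x=(\chi-\beta)c$. Also $c=(I+O(\epsilon))\Pi x$ and $\|\chi\|=1+O(\epsilon)$. So $x\mapsto c$ is a bijection from $V$ to $\mathbb R^s$ that changes norms by a factor $1+O(\epsilon)$. Therefore

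$$e(\pi)=(1+O(\epsilon))\min_\beta\|\chi-\beta\| .$$

The minimum can be taken row by row. If $v$ has sum $1$ and $b$ is a probability vector, then

$$\sum_j|v_j-b_j|=2\sum_j(b_j-v_j)_+\ge2\sum_j(-v_j)_+ .$$

Equality holds when $b$ is the normalized positive part of $v$. For $k\in C_i$ and small $\epsilon$, equation (9) gives $\chi(k,i)>0$ and

$$\chi(k,j)=\epsilon\big(H(k,j)-H(\pi_i,j)\big)+O(\epsilon^2),\qquad j\ne i.$$

This proves (8). The last statement follows because there are only finitely many $\pi$. □

**Corollary 2.5** *The conclusion of Claim W holds if $s=2$. It also holds if each block can be left from only one fixed state.*

**Proof:** For $s=2$ there is only one column to minimize on each block. In the second case, the columns $T_1E(:,j)$, $j\ne i$, restricted to $C_i$, are nonnegative multiples of one coordinate vector. As $Z_0$ is block diagonal, the restrictions of the $H(:,j)$ are also nonnegative multiples of one vector. They therefore have a common minimizer. □

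### 2.2 Bipartite graphs

For adjacency matrices the simplex structure is exact. We include Weber's argument [9, section 2.2.2] in matrix form.

**Lemma 2.6** *Let $A$ be a nonnegative matrix with positive row sums $d_k$. Suppose that $A=B\Pi A$ for a nonnegative $(n,s)$-matrix $B$, and put $A_1(k,:)=A(k,:)/d_k$. Then there is a stochastic matrix $\beta$ such that $x=\beta\Pi x$ for every left singular vector $x$ of $A_1$ with nonzero singular value.*

**Proof:** With $\beta(k,i)=B(k,i)d_{\pi_i}/d_k\ge0$ we have $A_1=\beta\Pi A_1$. So $\beta\Pi$ fixes the range of $A_1$ pointwise. This range contains the singular vectors in question. It also contains $\mathbb 1$, which shows that $\beta$ is stochastic. □

This is equation (18) of [9]. The same lemma for $A^T$ is equation (19).

### 2.3 Pure states do not force a second order error

The criterion suggests using blocks with two exits that lead to different neighbours.

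**Example 2.7** Take the nine states $(i,m)$ with $i\in\mathbb Z/3\mathbb Z$ and $m\in\{-1,0,1\}$. The block $C_i$ consists of the states with first coordinate $i$. For $0\le\epsilon\le1/2$, the transitions between distinct states are:

| transition | probability |
|---|---|
| $(i,0)\to(i,\pm1)$ | $1/4$ each |
| $(i,\pm1)\to(i,0)$ | $(1+\epsilon)/4$ |
| $(i,1)\to(i+1,-1)$, and the reverse | $\epsilon/(4(1-\epsilon))$ |

The diagonal entries complete the row sums to $1$.

**The hypotheses hold.** The family has the form (1), and each block of $T_0$ has the eigenvalues $1$, $3/4$ and $1/4$. The states $(i,0)$ are pure. Detailed balance holds with weight $1+\epsilon$ at the pure states and weight $1$ elsewhere. For $\epsilon>0$ the chain is irreducible and aperiodic.

**Exact eigenvectors.** Let $\omega=(-1+\sqrt{-3})/2$, and define

$$z(i,0)=\omega^i,\qquad z(i,\pm1)=\omega^i+\epsilon\,\omega^{i\pm1}.$$

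Since $z(1,-1)-z(0,1)=(1-\epsilon)(\omega-1)$, we find

$$\begin{aligned}
4(Tz-z)(0,0)&=\epsilon(\omega+\bar\omega)=-\epsilon\,z(0,0),\\
4(Tz-z)(0,1)&=-(1+\epsilon)\epsilon\omega+\epsilon(\omega-1)=-\epsilon\,z(0,1).
\end{aligned}$$

The maps $(i,m)\mapsto(i+1,m)$ and $(i,m)\mapsto(-i,-m)$ preserve $T$. The first multiplies $z$ by $\omega$, and the second conjugates it. Hence $Tz=\lambda z$ with $\lambda=1-\epsilon/4$.

For small $\epsilon$ the Perron cluster is therefore $1,\lambda,\lambda$, with eigenvectors $\mathbb 1,\operatorname{Re}z,\operatorname{Im}z$. Their norms stay bounded above and away from zero. We may view the data as the nine points $z(i,m)$ of the complex plane.

**No three representatives suffice.** Consider $\ell(w)=\operatorname{Re}w+\operatorname{Im}w$. We have

$$\ell(1)=1,\qquad \ell(\omega)=\frac{\sqrt3-1}{2}<\frac12,\qquad \ell(\bar\omega)<0.$$

So $\ell(z(0,1))=1+\epsilon\,\ell(\omega)$, whereas $\ell\le1$ at the other eight points. Since $|\ell(w)|\le\sqrt2\,|w|$, the distance from $z(0,1)$ to the convex hull of those eight points is at least

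$$\frac{\sqrt3-1}{2\sqrt2}\,\epsilon>\frac\epsilon4 .$$

By symmetry, the same holds for each of the six points $z(i,\pm1)$.

Choose any three representatives, possibly depending on $\epsilon$. Some state $k=(i,\pm1)$ is not among them. For all convex factors $b_1,b_2,b_3$ and all $0<\epsilon\le1/2$,

$$\Big|\Big(T(k,:)-\sum_jb_jT(\pi_j,:)\Big)z\Big|=\lambda\,\Big|z(k)-\sum_jb_jz(\pi_j)\Big|>\frac78\cdot\frac\epsilon4>\frac\epsilon5 .$$

Thus (2) cannot hold for both $\operatorname{Re}z$ and $\operatorname{Im}z$. This disproves Claim W, and with it the $O(\epsilon^2)$ bounds in equations (13) and (14) of [9].

## 3 Consequences for the cluster algorithm

With the pure states as representatives, the algorithm of [9] returns $\chi=X(\Pi X)^{-1}$, where the columns of $X$ are any basis of $V$. Its quality indicator is $-\min\chi$.

**Corollary 3.1** *Let $T$ be a ps-transition matrix with $\theta\delta\le1/16$. Then $\Pi X$ is invertible, and*

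$$-\min\chi\le\|\chi-\alpha\|\le16\,\theta\delta .$$

*If $\theta\le1/16$, then also $\|\chi-\alpha\|\le16\,\theta\,\|\chi-E\|$.*

**Proof:** By (6), $\|x\|\le2\|\Pi x\|$ for $x\in V$. Hence $\Pi X$ is invertible and $\|\chi\|\le2$. Applying (6) to $x=\chi c$ gives $\|\chi-\alpha\|\le16\theta\delta$. The bound on $-\min\chi$ follows from $\alpha\ge0$. If $\theta\le1/16$, then

$$\|\chi-E\|\ge\|\alpha-E\|-\|\chi-\alpha\|\ge2\delta-\delta=\delta,$$

which gives the last statement. □

Weber argues on physical grounds [9, equation (14)] that the data deviate much less from the simplex than from its vertices. The corollary proves this when $\theta$ is small. Some such condition is needed: in Example 2.7 the row of $\chi$ at the state $(0,1)$ is $(1-\epsilon/3,\ 2\epsilon/3,\ -\epsilon/3)$, so the two deviations are comparable.

## 4 Conclusion

The simplex theorem for pure state transition matrices now stands as follows.

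- The printed order $O(\epsilon^2)$ is false in general, whichever representatives and convex factors are chosen.
- The bound $8\theta\delta$ holds for every ps-transition matrix and has a proof of a few lines. It yields the optimal general order $O(\epsilon)$, and the order $O(\epsilon^2)$ under the premise of the original proof.
- The second order statement holds exactly when, on each block $C_i$, the columns $j\ne i$ of $Z_0T_1E$ have a common minimizer.
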